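# The Minimax Regret of Online Classification with Polylogarithmic Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study agnostic online binary classification when the learner can carry only a small amount of information from one round to the next. With unlimited memory, the minimax regret over $T$ rounds for a class of Littlestone dimension $d$ is $\Theta(\sqrt{dT})$. We show that with polylogarithmic memory it is $\widetilde\Theta(T^{d/(d+1)})$ in the worst case over such classes, for every fixed $d\ge1$. Our algorithm attains this rate for every class and every obliviously chosen sequence, and it stores only polylogarithmically many instances and counters. The matching lower bound holds for improper learners and i.i.d. data. In particular, a regret of $\widetilde O(\sqrt T)$ is possible with polylogarithmic memory when $d=1$, but can require polynomial memory when $d=2$. Earlier memory-regret trade-offs for prediction with expert advice scale with the number of hypotheses, and are vacuous at polylogarithmic memory once this number exceeds $T$.

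## 1 Introduction

Online binary classification is a basic model of sequential prediction. In each round $t=1,\dots,T$, the learner sees an instance, predicts its label, and is then told the true label. It is judged by its *regret*, the number of mistakes it makes in excess of the best hypothesis in a known class. The achievable regret is governed by the Littlestone dimension $d$ of the class (Littlestone, 1988). Ben-David et al. (2009) proved a bound of $O(\sqrt{dT\log T})$, and Alon et al. (2021) showed that the minimax rate is $\Theta(\sqrt{dT})$.

Here we consider learners that cannot keep the past. If some hypothesis makes no mistakes, memory is not an obstacle: Littlestone's standard optimal algorithm (SOA) needs only the at most $d$ examples on which it erred. In the agnostic case, the method of Ben-David et al. (2009) maintains weights for about $T^d$ variants of SOA, or stores the whole sequence in order to recompute them.

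The role of memory is well understood for $N$ unstructured experts. Srinivas et al. (2022) proved that $M$ bits force a regret of order $\sqrt{NT/M}$. Peng and Zhang (2023) gave the first algorithm with sublinear memory and sublinear regret against an oblivious adversary, and Peng and Rubinstein (2023) matched the lower bound up to logarithmic factors. Subsequent work treats sliding windows and bandit feedback (Braverman et al., 2026; Brukhim et al., 2026; Xing et al., 2026, Appendix D). Peng and Rubinstein (2023, Section 1.2) ask for the trade-off when the experts have structure, and name bounded Littlestone dimension as an example.

Existing techniques leave a wide gap on this question. The bound $\sqrt{NT/M}$ says nothing for large or infinite classes. Storing a random subsample of $W$ examples gives a regret of roughly $T\sqrt{d/W}$, which is $T^{1-o(1)}$ for polylogarithmic $W$. In the other direction, the lower bound for independent experts uses a class of dimension about $\log N$. For fixed $d$ and polylogarithmic memory, we know of no earlier general upper bound of the form $T^{1-\Omega(1)}$, and of no lower bound of the form $T^{1/2+\Omega(1)}$.

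We close this gap by showing that the correct exponent is $d/(d+1)$.

Our algorithm, called PoolSOA, is recursive. An instance on which the best hypothesis disagrees with SOA reduces the dimension by one. The algorithm guesses such instances at random and keeps the guesses that perform well in small pools. A single pool may lose a correct guess, but it still recovers an inverse polylogarithmic fraction of the regret, so polylogarithmically many pools suffice. The approach uses several known ideas. Sampling into a pool, and asking what would have happened had the right candidate been sampled, come from Peng and Zhang (2023) and Peng and Rubinstein (2023). The pools are stacked as in online boosting (Beygelzimer et al., 2015). Making the success probability of a random trial proportional to the regret at stake is a technique from non-stationary bandits (Auer et al., 2019; Abbasi-Yadkori et al., 2023).

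For the lower bound, we need a number of samples that is nearly *linear* in the number of hypotheses. The method of Raz (2017) and its extensions (Garg et al., 2018, 2021) give a small power of this number, which would not identify the exponent. The linear bound of Dagan and Shamir (2018) requires control of higher-order correlations. We keep two ingredients of Raz's method, truncated computation paths and a convex measure of progress. The new step is to truncate separately on every dyadic interval of rounds, at a cost proportional to the length of the interval.

### 1.1 Notation

We write $[n]=\{1,\dots,n\}$, $u_+=\max\{u,0\}$ and $a_{k:l}=a_k+\dots+a_l$, with empty sums equal to zero. The indicator of an event $E$ is $\mathbb I\{E\}$ and its complement is $\overline E$. Throughout, $T\ge2$ and
$$L=\lfloor\log_2T\rfloor+1 .$$
The letter $C$ denotes a positive universal constant, not necessarily the same at each occurrence. The notations $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide powers of $L$ and factors depending on $d$.

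## 2 Problem setting

Let $\mathcal H$ be a nonempty class of functions from a set $\mathcal X$ to $\{-1,1\}$. Consider complete binary trees with instances at the internal nodes and the labels $-1$ and $1$ on the two edges leaving each such node. A tree is shattered if every root-to-leaf path agrees with some $h\in\mathcal H$. The Littlestone dimension $\operatorname{Ldim}(\mathcal H)$ is the largest depth of a shattered tree. By convention, $\operatorname{Ldim}(\emptyset)=-1$.

An oblivious adversary fixes $(x_1,y_1),\dots,(x_T,y_T)$. In round $t$ the learner receives $x_t$, predicts $\hat y_t\in\{-1,1\}$, and receives $y_t$. As is usual in this model, the learner may be improper: it need not commit to a member of $\mathcal H$ before seeing $x_t$. Its regret is
$$R_T=\sum_{t=1}^T\mathbb I\{\hat y_t\ne y_t\}-\min_{h\in\mathcal H}\sum_{t=1}^T\mathbb I\{h(x_t)\ne y_t\}.$$

The learner knows $\mathcal H$, $T$ and the index of the round, and has fresh random bits in every round. Its *memory* is everything else that it carries between rounds. Computation within a round is not restricted. A learner uses $M$ *bits* if its memory has at most $2^M$ possible states. To cover infinite domains we also count *words*, each of which holds one observed instance or one integer in $\{0,\dots,T\}$. On a finite domain a word takes $\lceil\log_2(|\mathcal X|+T+1)\rceil$ bits.

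The quantity of interest is
$$\mathcal R_d(T,W)=\sup_{\mathcal H:\ \operatorname{Ldim}(\mathcal H)\le d}\ \ \inf_{\text{learners with }W\text{ words}}\ \ \sup_{(x_t,y_t)_{t\le T}}\mathbb E[R_T],$$
for fixed $d$ and for $W$ polylogarithmic in $T$.

## 3 Algorithm

We first recall SOA. For a nonempty class $\mathcal V$, let $f_{\mathcal V}(x)$ be the label $y$ that maximizes $\operatorname{Ldim}(\{h\in\mathcal V:h(x)=y\})$, with ties broken in favor of $1$. Define
$$\mathcal V_x=\{h\in\mathcal V:h(x)\ne f_{\mathcal V}(x)\}.$$
The class $\mathcal V_x$ has smaller dimension than $\mathcal V$ (Lemma 4.1), and given $\mathcal V$ it is described by the single word $x$. If $h\in\mathcal V$ beats $f_{\mathcal V}$ by $\Delta$ on a block of $n$ rounds, then a random instance $x$ from the block satisfies $h\in\mathcal V_x$ with probability at least $\Delta/n$. The difficulty is to decide which of these guesses to keep.

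### 3.1 The PoolSOA algorithm

The procedure $\mathrm{PoolSOA}_j(\mathcal V,m)$ handles a nonempty class $\mathcal V$ of dimension at most $j$ for at most $m\le T$ rounds. The learner is $\mathrm{PoolSOA}_d(\mathcal H,T)$. All recursive calls use the same value of $L$.

The procedure maintains several *pools* of *candidates*. Each candidate stores an instance and has a *score*, an integer in $\{0,\dots,T\}$ that never decreases. A candidate with score $c\ge1$ has *level* $\lfloor\log_2c\rfloor\in\{0,\dots,L-1\}$. The pools are kept small by the subroutine Prune of Section 3.2.

**Dimension one.** Here each $\mathcal V_x$ contains at most one hypothesis. A candidate storing $x$ *matches* an instance $x'$ if $\mathcal V_{x'}=\mathcal V_x$. On matching instances the candidate bets that SOA is wrong, and it records its net winnings in a *balance*. Its stake decreases whenever its level increases. This locks in part of its largest balance, as in Dawid et al. (2011).

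> **Algorithm 1: $\mathrm{PoolSOA}_1(\mathcal V,m)$**
>
> Let $f=f_{\mathcal V}$ and create $P=3L^3$ empty pools. In each round $t$:
>
> 1. Receive $x_t$. Visit the pools $i=1,\dots,P$ in order, stopping after the first one that *flips*. Pool $i$ flips with probability $w_{i,t}=\frac1L\sum(1-\ell/L)$, where the sum is over its candidates that match $x_t$, and $\ell$ is the level of the candidate.
> 2. Predict $-f(x_t)$ if a pool flipped, and $f(x_t)$ otherwise.
> 3. Receive $y_t$ and set $r_t=-y_tf(x_t)$. In every visited pool:
>    - Add $r_t$ to the balance of each matching candidate. Its score is its largest balance so far. It *expires* if its balance is $0$.
>    - If $r_t=1$ and $\mathcal V_{x_t}\ne\emptyset$, then with probability $m^{-1/2}$ add a candidate that stores $x_t$ and has balance and score $1$.
>    - Call Prune.

**Higher dimensions.** Time is divided into blocks, and a candidate storing $x$ runs the learner for $\mathcal V_x$ afresh on each block. It earns score by beating SOA and all earlier pools on that block. A blockwise maximum is also the benchmark in Peng and Rubinstein (2023). Candidates do not expire in this procedure.

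> **Algorithm 2: $\mathrm{PoolSOA}_j(\mathcal V,m)$ for $j\ge2$**
>
> Let $f=f_{\mathcal V}$ and $n=\lceil m^{j/(j+1)}\rceil$, and create $P'=6L(L+1)$ empty pools. In each block $k$ of $n$ consecutive rounds:
>
> 1. Add a candidate with score $0$ to each pool. Each new candidate independently draws a uniformly random round $s$ of the block. It predicts with $f$ up to and including round $s$, stores $x=x_s$, and runs $\mathrm{PoolSOA}_{j-1}(\mathcal V_x,n)$ on the rest of the block.
> 2. Each older candidate runs a fresh copy of $\mathrm{PoolSOA}_{j-1}(\mathcal V_x,n)$ on the whole block, where $x$ is its stored instance. Any candidate, new or old, with $\mathcal V_x=\emptyset$ predicts with $f$ instead.
> 3. Predict by a fresh run of exponential weights whose experts are $f$ and the candidates of all pools. The *count* of an expert is its number of correct predictions in the block.
> 4. At the end of the block, let $b_{0,k}$ be the count of $f$. For $i=1,\dots,P'$:
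>    - Let $b_{i,k}$ be the maximum of $b_{i-1,k}$ and the counts in pool $i$.
>    - Add $(\text{count}-b_{i-1,k})_+$ to the score of each candidate in pool $i$.
>    - Call Prune on pool $i$.

### 3.2 Pruning a pool

The pruning rule resembles those used for sliding-window histograms (Braverman and Ostrovsky, 2007).

> **Algorithm 3: Prune**
>
> 1. Delete every candidate that has expired or has score $0$.
> 2. Among the remaining candidates, simultaneously delete each one whose level is at most the level of a younger one.

The survivors have distinct levels, so there are at most $L$ of them. In particular, $w_{i,t}\le1$ in Algorithm 1. The other property that we use is that a candidate is never affected by older candidates in its pool.

### 3.3 Regret of PoolSOA

Our first theorem bounds the memory and the regret of the algorithm.

**Theorem 3.1.** *Let $d\ge1$ and $\operatorname{Ldim}(\mathcal H)\le d$. Then $\mathrm{PoolSOA}_d(\mathcal H,T)$ uses at most $(CL)^{3d+1}$ words. For every sequence of examples, with probability at least $1-1/(2T)$,*
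$$R_T\le C\,(L^{7/2}+dL)\,T^{d/(d+1)} .$$
*Since $R_T\le T$, the same bound holds for $\mathbb E[R_T]$.*

The second shows that the exponent cannot be improved.

**Theorem 3.2.** *Let $d\ge1$ and $1\le M\le T$. There is a class with VC dimension and Littlestone dimension $d$, on a domain of at most $2^{d+6}LT$ points, with the following property. For every randomized learner with $M$ bits, there is a distribution such that on i.i.d. examples from it,*
$$\mathbb E[R_T]\ge\frac1{CL^{3/2}}\left(\frac T{M+L}\right)^{d/(d+1)} .$$
*By averaging, this also holds on some fixed sequence.*

On the domain of Theorem 3.2 a word takes at most $C(d+L)$ bits, whatever the value of $M$. The two theorems therefore combine as follows.

**Corollary 3.3.** *Fix $d\ge1$. If $W$ is polylogarithmic in $T$ and at least the memory bound of Theorem 3.1, then*
$$\mathcal R_d(T,W)=\widetilde\Theta\big(T^{d/(d+1)}\big).$$
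*Increasing the memory to any $W=T^{o(1)}$ does not change the exponent. Moreover, $\mathcal R_d(T,W)=\widetilde O(\sqrt T)$ requires $W=\widetilde\Omega\big(T^{(d-1)/(2d)}\big)$.*

## 4 Analysis

Section 4.1 analyzes a single pool. Theorem 3.1 is proved in Sections 4.2–4.4, and Theorem 3.2 in Section 4.5.

### 4.1 Useful lemmas

The first lemma is due to Littlestone (1988). Its proof is recalled in Appendix A.

**Lemma 4.1.** *If $\mathcal V$ is nonempty and $\operatorname{Ldim}(\mathcal V)\le j$, then $\operatorname{Ldim}(\mathcal V_x)\le j-1$ for all $x$. If $j=1$, then $|\mathcal V_x|\le1$.*

The next lemma applies to the pools of both procedures. Consider a pool that is run for steps $k=1,\dots,K$. In each step at most one candidate is added and the scores are updated, after which Prune is called.

Suppose that there are independent random variables $\omega_1,\dots,\omega_K$ with the following property. The variable $\omega_k$ determines whether a candidate is added in step $k$. It also determines the scores $c_k(l)$, $l\ge k$, and the expiry step that this candidate would have if it were never deleted. Let $c_k^*$ be the score of the candidate when it is deleted or the run ends, with $c_k^*=0$ if no candidate is added. The *total score* of the pool is $Z=\sum_kc_k^*$.

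**Lemma 4.2.** *Let $a_1,\dots,a_K$ be fixed nonnegative integers. Let $E_k$ be the event that a candidate is added in step $k$, would never expire, and has $c_k(l)\ge a_{k:l}$ for all $l\ge k$. Suppose that $\mathbb P(E_k)\ge\lambda a_k$ for all $k$, where $\lambda>0$. Then for every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$Z\ge\frac{a_{1:K}}3-\frac{\ln(1/\delta)}{2\lambda}.$$

*Proof.* Write $A=a_{1:K}$. We may assume that $A>0$. Older candidates do not affect younger ones, so $c_j^*$ is a function of $\omega_j,\dots,\omega_K$.

Say that $j$ *covers* $k$ if $k<j$ and $a_{k:j}<2c_j^*$. Whether $k$ is covered depends only on $\omega_{k+1},\dots,\omega_K$. If $k$ is the first step covered by $j$, then the weights $a_l$ of all steps covered by $j$ sum to at most $a_{k:j}<2c_j^*$. Hence
$$\sum_{k\text{ covered}}a_k\le2Z. \tag{1}$$

Suppose that $a_k\ge1$, that $k$ is not covered, and that $E_k$ holds. Then candidate $k$ is never deleted. Indeed, it has positive score and does not expire. If it were deleted in step $l$ because of a younger candidate $j\le l$, then comparing their levels would give
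$$a_{k:j}\le a_{k:l}\le c_k(l)<2c_j(l)\le2c_j^*,$$
and $j$ would cover $k$. So in this situation $Z\ge c_k(K)\ge a_{k:K}$.

Let $k_0$ be the largest index with $a_{k_0:K}\ge A/3$. Then $a_{1:k_0}>2A/3$. Let $U$ be the set of uncovered steps $k\le k_0$ with $a_k\ge1$. The event $E_k$ depends only on $\omega_k$, the event $\{k\in U\}$ depends only on later variables, and
$$\mathbb P(\overline{E_k})e^{\lambda a_k}\le(1-\lambda a_k)e^{\lambda a_k}\le1 .$$
Integrating out $\omega_1,\omega_2,\dots$ in this order gives
$$\mathbb E\Big[\prod_{k\in U}\mathbb I\{\overline{E_k}\}\,e^{\lambda a_k}\Big]\le1 .$$
By Markov's inequality, with probability at least $1-\delta$, either $E_k$ holds for some $k\in U$ or $\sum_{k\in U}a_k\le\ln(1/\delta)/\lambda$. In the first case $Z\ge a_{k:K}\ge A/3$. In the second, (1) gives $2Z\ge2A/3-\ln(1/\delta)/\lambda$. ∎

### 4.2 Preliminaries to the proof of Theorem 3.1

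We begin with the memory. Algorithm 1 keeps at most $3L^4$ candidates between rounds, each with a constant number of words. Algorithm 2 keeps at most $P'(L+1)\le14L^3$ candidates. Each of these needs a constant number of words in addition to the memory of its recursive call. The class used by a call is determined by the instances stored by its ancestors, and the exponential weights are determined by the current counts. Thus the number of words $W_j$ satisfies $W_1\le CL^4$ and $W_j\le CL^3W_{j-1}$, which gives $W_d\le(CL)^{3d+1}$.

For the regret, call a number $\beta\ge0$ *valid for $j$* if the following holds. For every nonempty $\mathcal V$ of dimension at most $j$, every $m\in[T]$, every sequence of at most $m$ examples and every $h\in\mathcal V$, with probability at least $1-1/(2T)$, the procedure $\mathrm{PoolSOA}_j(\mathcal V,m)$ makes at most $\beta m^{j/(j+1)}$ more mistakes than $h$.

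We show that $CL^{7/2}$ is valid for $1$ (Lemma 4.3), and that each further dimension adds at most $CL$ (Lemma 4.4). Since the sequence is fixed in advance, a best hypothesis can also be fixed in advance, and Theorem 3.1 follows. In both proofs we use
$$\delta=\frac1{24L^3T},\qquad\Lambda=\ln(1/\delta)\le CL,$$
and the fact that $e^{-L}m\le1$. The standard inequalities that we need are listed in Appendix A.

### 4.3 Bounding the regret in dimension one

**Lemma 4.3.** *The number $CL^{7/2}$ is valid for $1$.*

*Proof.* Fix $h\in\mathcal V$ and let $F=\{t:h(x_t)\ne f(x_t)\}$. By Lemma 4.1, $t\in F$ if and only if $\mathcal V_{x_t}=\{h\}$. Hence a candidate added in a round of $F$ matches exactly the rounds of $F$, and any other candidate matches none of them.

Predicting $-f(x_t)$ instead of $f(x_t)$ reduces the number of mistakes by $r_t\in\{-1,1\}$. Let $\mathcal T_i$ be the set of rounds in which pool $i$ is visited, and let $\mathcal T_i'\subseteq\mathcal T_i$ be the set of rounds in which it flips. Define
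$$G_i=\sum_{t\in\mathcal T_i'}r_t,\qquad G_i^{\rm out}=\sum_{t\in\mathcal T_i'\setminus F}r_t,\qquad A_i=\sum_{t\in\mathcal T_i\cap F}r_t,\qquad\Phi_i=\sum_{t\in F}r_t-G_{1:i}.$$
The regret relative to $h$ is $\Phi_P$.

*The total score of a pool.* Condition on all randomness of the pools before $i$. This fixes $\mathcal T_i$, whose rounds are the steps of pool $i$. Let $\omega_t$ be the coin for adding a candidate in round $t$.

Suppose that $A_i>0$. Consider the walk
$$X_t=\sum_{s\le t,\ s\in\mathcal T_i\cap F}r_s,$$
which goes from $0$ to $A_i$ in unit steps. For $u\in[A_i]$, let $s_u$ be the last round in which it moves from $u-1$ to $u$. Then $s_1<\dots<s_{A_i}$, and $X_t\ge u$ for all $t\ge s_u$.

With probability $m^{-1/2}$, a candidate is added in round $s_u$. Its balance in round $t\ge s_u$ would be $X_t-u+1\ge1$, so it would never expire. Its score by round $t$ would be at least the number of rounds among $s_u,\dots,s_{A_i}$ that are at most $t$. We can therefore apply Lemma 4.2 with $a_t=\mathbb I\{t\in\{s_1,\dots,s_{A_i}\}\}$ and $\lambda=m^{-1/2}$. With probability at least $1-\delta$, the total score satisfies
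$$Z_i\ge A_i/3-\Lambda\sqrt m/2 . \tag{2}$$
This inequality is trivial if $A_i\le0$.

*From score to gain.* Let $N_i$ be the number of candidates ever added to pool $i$. By Lemma 4.7, a candidate with final score $c^*$ contributes at least $c^*/L^2-2/L$ to $\sum_tw_{i,t}r_t$. We sum this bound first over all candidates, and then over those added outside $F$, to obtain
$$\sum_{t\in\mathcal T_i}w_{i,t}r_t\ge\frac{Z_i}{L^2}-\frac{2N_i}L,\qquad\sum_{t\in\mathcal T_i\setminus F}w_{i,t}r_t\ge-\frac{2N_i}L. \tag{3}$$
With probability at least $1-\delta$ we have $N_i\le2\sqrt m+\Lambda$.

The contents of pool $i$ do not depend on its own flips. Given the coins $\omega_t$, these flips are independent with means $w_{i,t}$. By Hoeffding's inequality, each of $G_i$ and $G_i^{\rm out}$ is at least the corresponding sum in (3) minus $\sqrt{m\Lambda}$, except with probability $\delta$.

Put $\gamma=1/(3L^2)$, and take a union bound over these four events for each pool. With probability at least $1-4P\delta=1-1/(2T)$,
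$$G_i\ge\gamma A_i-\zeta\quad\text{and}\quad G_i^{\rm out}\ge-\zeta\qquad\text{for all }i\in[P],$$
where $\zeta=C\sqrt{mL}$.

*Combining the pools.* A round belongs to $\mathcal T_i$ unless an earlier pool flipped in it. Therefore, on this event,
$$A_i=\sum_{t\in F}r_t-\sum_{l<i}\big(G_l-G_l^{\rm out}\big)=\Phi_{i-1}+\sum_{l<i}G_l^{\rm out}\ge\Phi_{i-1}-P\zeta .$$
It follows that
$$\Phi_i=\Phi_{i-1}-G_i\le(1-\gamma)\Phi_{i-1}+\gamma P\zeta+\zeta .$$
Since $\Phi_0\le m$ and $\gamma P=L$, we conclude that
$$\Phi_P\le e^{-L}m+P\zeta+\zeta/\gamma\le CL^{7/2}\sqrt m .$$
This proves the lemma. ∎

### 4.4 Bounding the regret in higher dimensions

**Lemma 4.4.** *Let $j\ge2$. If $\beta$ is valid for $j-1$, then $\beta+CL$ is valid for $j$.*

*Proof.* Fix $h\in\mathcal V$. Let $K\le m/n$ be the number of complete blocks. An incomplete last block contributes at most $n$ to the regret. Put $R'=\beta n^{(j-1)/j}$, and let $b_k^*$ be the number of correct predictions of $h$ in block $k$. Define
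$$\Phi_i=\sum_{k=1}^K\big(b_k^*-R'-2-b_{i,k}\big).$$

*The total score of a pool.* Condition on all randomness of the pools before $i$. This fixes the numbers
$$\Delta_k=(b_k^*-R'-b_{i-1,k})_+,\qquad a_k=\lfloor\Delta_k/2\rfloor .$$
Since $a_k\ge\Delta_k/2-1$, we have $a_{1:K}\ge\Phi_{i-1}/2$.

The steps of pool $i$ are the blocks. Let $\omega_k$ consist of the round $s$ drawn by the candidate added in block $k$, together with the random bits that its recursive calls would use in blocks $k,\dots,K$. These bits are drawn in advance only for the analysis.

We claim that the event $E_k$ of Lemma 4.2 has probability at least $a_k/(2n)$. We may assume that $a_k\ge1$. The number of rounds of block $k$ in which $h$ and $f$ disagree is at least $b_k^*-b_{0,k}\ge\Delta_k\ge a_k$. With probability $a_k/n$, the round $s$ is one of the first $a_k$ of these rounds.

Fix such an $s$. Then $h\in\mathcal V_{x_s}$, and this class has dimension at most $j-1$. Each of the at most $T$ recursive calls of the candidate is run on a fixed sequence of at most $n$ examples. By the hypothesis and a union bound, with probability at least $1/2$ all of them make at most $R'$ more mistakes than $h$.

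When this happens, the candidate loses at most $a_k$ relative to $h$ up to round $s$, and at most $R'$ on the rest of block $k$. Its score after this block is at least $\Delta_k-a_k\ge a_k$. In every later block $l$, its score would increase by at least $\Delta_l\ge a_l$. This proves the claim.

Lemma 4.2 with $\lambda=1/(2n)$ now shows that, with probability at least $1-\delta$,
$$Z_i\ge\Phi_{i-1}/6-n\Lambda . \tag{4}$$

*Combining the pools.* During block $k$, pool $i$ has at most $L+1$ candidates, and each earns at most $b_{i,k}-b_{i-1,k}$. Thus $Z_i\le(L+1)(\Phi_{i-1}-\Phi_i)$. Together with (4), this gives
$$\Phi_i-6n\Lambda\le\Big(1-\frac1{6(L+1)}\Big)(\Phi_{i-1}-6n\Lambda).$$
If (4) holds for all $i\in[P']$, then $\Phi_0\le m$ implies $\Phi_{P'}\le1+6n\Lambda$.

*The final predictions.* In each block, exponential weights has at most $15L^3$ experts, and the best of them has count $b_{P',k}$. The experts do not depend on its random choices. Condition on their predictions and apply the regret bound for exponential weights and Hoeffding's inequality. Except with probability $\delta$, the procedure makes at least
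$$\sum_{k=1}^Kb_{P',k}-K\sqrt{n\ln(15L^3)}-\sqrt{m\Lambda}$$
correct predictions on the complete blocks.

Since $L\ge2$, the total failure probability is at most $(P'+1)\delta\le1/(2T)$. Outside the failure events, the regret relative to $h$ is at most
$$KR'+K\Big(2+\sqrt{n\ln(15L^3)}\Big)+1+6n\Lambda+\sqrt{m\Lambda}+n .$$
Write $m_j=m^{j/(j+1)}$, so that $m_j\le n\le2m_j$. Because $j\ge2$,
$$K\sqrt n\le Kn^{(j-1)/j}\le mn^{-1/j}\le m_j .$$
The first term of the regret bound is therefore at most $\beta m_j$, and the remaining terms sum to at most $CLm_j$. ∎

### 4.5 Bounding the regret from below

The lower bound rests on a general statement. An algorithm with little memory cannot detect one of $N$ nearly orthogonal perturbations of a distribution much faster than by testing them one after another.

**Lemma 4.5.** *Let $D_0$ be a distribution with full support on a finite set. Let $D_h(z)=D_0(z)(1+\psi_h(z))$, for $h\in[N]$, be distributions such that $|\psi_h|\le\rho$ and*
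$$\mathbb E_{z\sim D_0}\Big[\Big(\sum_hc_h\psi_h(z)\Big)^2\Big]\le\sigma^2\sum_hc_h^2\qquad\text{for all }c\in\mathbb R^N. \tag{5}$$
*Consider a deterministic algorithm with at most $2^M$ states and a fixed initial state, whose state $v_t$ is a function of $(t,v_{t-1},z_t)$. Let $\mathbb P_h$ denote probability when $z_1,\dots,z_T$ are i.i.d. from $D_h$, for $h=0,\dots,N$. Put $\mu=M+\ln(64T)$, and suppose that*
$$\rho\le\frac1{32L\mu},\qquad2^{15}L^3\mu\sigma^2T\le N. \tag{6}$$
*Then for every $t\le T$, the total variation distance between the laws of $v_t$ under $\mathbb P_h$ and $\mathbb P_0$, averaged over $h\in[N]$, is at most $1/4$.*

We first derive Theorem 3.2 and then prove the lemma.

#### 4.5.1 Proof of Theorem 3.2

Let $\mu=M+\ln(64T)$ and $\rho=1/(32L\mu)$. Let $q\ge2$ be the smallest power of two with $q^{d+1}\ge32LT/\mu$. Since $M\le T$, we have $\mu\le32LT$, and hence
$$q\le2\,(32LT/\mu)^{1/(d+1)}. \tag{7}$$

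Let $\mathcal X$ be the set of one-dimensional subspaces of $\mathbb F_q^{d+1}$, which we call points. The hypotheses are the $d$-dimensional subspaces, called hyperplanes, with $h(x)=1$ if $x\subseteq h$ and $h(x)=-1$ otherwise. Lemma 4.8 collects the properties of this class. Its VC and Littlestone dimensions equal $d$. There are $N$ points and $N$ hyperplanes, with $q^d\le N\le2q^d$, so (7) gives $N\le2^{d+6}LT$. Each hyperplane contains the same fraction $p\in[1/(q+1),1/q]$ of the points.

Let $D_0$ be uniform on $\mathcal X\times\{-1,1\}$, and set
$$\eta_h(x)=\rho\big(\mathbb I\{x\subseteq h\}-p\big),\qquad\psi_h(x,y)=y\,\eta_h(x).$$
Under $D_h$ the point $x$ is uniform and $\mathbb E[y\mid x]=\eta_h(x)$. By Lemma 4.8, condition (5) holds with $\sigma^2=\rho^2/q$. Condition (6) also holds, since
$$2^{15}L^3\mu\sigma^2T=\frac{32LT}{\mu q}\le q^d\le N .$$

Put $\varepsilon=\rho p(1-p)$, so that $\varepsilon\ge\rho/(3q)$ and $\mathbb E_x|\eta_h(x)|=2\varepsilon$. The hypothesis $h$ is the sign of $\eta_h$. Hence the error of a predictor $\phi:\mathcal X\to\{-1,1\}$ under $D_h$ exceeds that of $h$ by
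$$e_h(\phi)=\varepsilon-\tfrac12\mathbb E_x[\eta_h(x)\phi(x)]\in[0,2\varepsilon].$$
Every point lies on a fraction $p$ of the hyperplanes, so $\sum_h\eta_h(x)=0$. It follows that $\frac1N\sum_he_h(\phi)=\varepsilon$ for every $\phi$.

Fix all random bits of the learner. It then becomes a deterministic algorithm, and its predictor $\phi_t$ in round $t$ is determined by $v_{t-1}$. By Lemma 4.5,
$$\frac1N\sum_h\mathbb E_h[e_h(\phi_t)]\ge\frac1N\sum_h\mathbb E_0[e_h(\phi_t)]-\frac{2\varepsilon}4=\frac\varepsilon2 .$$
Sum over $t$ and average over the random bits. There is an $h$ for which
$$\mathbb E_h[R_T]\ge\frac{T\varepsilon}2\ge\frac{T\rho}{6q}\ge\frac{(T/\mu)^{d/(d+1)}}{384\,L\,(32L)^{1/(d+1)}},$$
where the last step uses (7). The theorem follows because $d\ge1$ and $\mu\le3(M+L)$. ∎

#### 4.5.2 Proof of Lemma 4.5

Put $\kappa=1/(8L)$. Then $(1+\kappa)^L\le e^{1/8}\le8/7$ and $(1+\kappa)^{L+2}\le2$. An interval of rounds $I=(s,s+n]\subseteq[T]$ is *dyadic* if $n$ is a power of two that divides $s$. Let $\pi^I(u,v)$ be the probability under $D_0$ that the algorithm, started in state $u$ at time $s$, is in state $v$ at time $s+n$.

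We define sets $B(I,u,v)\subseteq[N]$ of exceptional indices by induction on the length of $I$. In a given run, a dyadic interval $J=(s',s'']$ is *clean for $h$* if $h\notin B(J,v_{s'},v_{s''})$. Let $\pi_h^I(u,v)$ be the probability under $D_h$, starting from $u$, that the run on $I$ ends in $v$ and all dyadic intervals $J\subsetneq I$ are clean for $h$. Set
$$B(I,u,v)=\big\{h:\pi_h^I(u,v)>(1+\kappa)\,\pi^I(u,v)\big\}.$$
If $|I|=1$, this set is empty because $\rho\le\kappa$.

For a run on $I$ started from $u$, the definition gives
$$\mathbb P_h\big(\text{the run ends in }v\text{ and all dyadic }J\subseteq I\text{ are clean for }h\big)\le(1+\kappa)\,\pi^I(u,v). \tag{8}$$
Indeed, the left side is $0$ if $h\in B(I,u,v)$, and equals $\pi^I_h(u,v)$ otherwise.

The samples in disjoint intervals are independent, so (8) can be multiplied along consecutive dyadic intervals. The prefix $[t]$ splits into at most $L$ maximal dyadic intervals, and every dyadic interval in $[t]$ lies in one of them. Summing over the intermediate states gives
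$$\mathbb P_h\big(v_t=v\text{ and all dyadic }J\subseteq[t]\text{ are clean for }h\big)\le(1+\kappa)^L\,\mathbb P_0(v_t=v). \tag{9}$$
Similarly, if $|I|\ge2$, splitting $I$ into halves gives
$$\pi_h^I(u,v)\le(1+\kappa)^2\,\pi^I(u,v). \tag{10}$$

The main step is to show that a transition which is not too unlikely has few exceptional indices.

**Lemma 4.6.** *If $\pi^I(u,v)\ge e^{-\mu}$, then $|B(I,u,v)|\le2^{10}L^2\mu\sigma^2|I|$.*

*Proof.* Write $I=(s,s+n]$ and $B=B(I,u,v)$. We may assume that $B\ne\emptyset$, so $n\ge2$. All runs in this proof start from $u$ at time $s$.

For $0\le t<n$, split $(s,s+t]$ into maximal dyadic intervals according to the binary expansion of $t$. Let $S_t$ be the list consisting of $u$ and the states at the right endpoints of these intervals. Let $S_n=v_{s+n}$. Every endpoint used for $t$, other than $s+t$ itself, is also used for $t-1$. Hence $S_t$ is a function of $(S_{t-1},z_{s+t})$ for every $t\in[n]$.

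Let $\mathcal C_{h,t}$ be the event that all dyadic intervals $J\subseteq(s,s+t]$ with $J\ne I$ are clean for $h$. For each possible value $S$ of $S_t$, define
$$Q_t(h)=\frac{\mathbb P_h(\mathcal C_{h,t},\,S_t=S)}{\mathbb P_0(S_t=S)}\qquad\text{on the event }\{S_t=S\}.$$
Then $Q_0(h)=1$. For $t<n$, multiplying (8) over the maximal dyadic intervals gives
$$0\le Q_t(h)\le(1+\kappa)^L\le2 .$$
On the event $\{S_n=v\}$ we have $Q_n(h)=\pi_h^I(u,v)/\pi^I(u,v)$, which exceeds $1+\kappa$ for all $h\in B$.

We have $\mathcal C_{h,t}\subseteq\mathcal C_{h,t-1}$, and $z_{s+t}$ is independent of the past. Summing over the pairs $(S_{t-1},z_{s+t})$ that lead to $S$ therefore yields
$$\mathbb P_h(\mathcal C_{h,t},\,S_t=S)\le\mathbb E_0\big[\mathbb I\{S_t=S\}\,Q_{t-1}(h)\,(1+\psi_h(z_{s+t}))\big].$$
Define
$$Y_t=\frac1{|B|}\sum_{h\in B}Q_t(h),\qquad\xi_t=\frac1{|B|}\sum_{h\in B}Q_{t-1}(h)\,\psi_h(z_{s+t}).$$
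The previous inequality implies $Y_t\le\mathbb E_0[Y_{t-1}+\xi_t\mid S_t]$.

Under $\mathbb P_0$ and given $S_{t-1}$, the variable $\xi_t$ has mean zero and satisfies $|\xi_t|\le2\rho$. By (5), its second moment is at most $4\sigma^2/|B|$. Take $\theta=16L\mu$, so that $|\theta\xi_t|\le1$ by (6). Jensen's inequality and the bound $e^a\le1+a+a^2$ for $|a|\le1$ give
$$\mathbb E_0\big[e^{\theta Y_t}\big]\le\mathbb E_0\big[e^{\theta Y_{t-1}+\theta\xi_t}\big]\le\mathbb E_0\big[e^{\theta Y_{t-1}}\big]\exp\Big(\frac{4\theta^2\sigma^2}{|B|}\Big).$$
Iterating, and using the event $\{S_n=v\}$ for a lower bound, we obtain
$$e^{-\mu}e^{\theta(1+\kappa)}\le\mathbb E_0\big[e^{\theta Y_n}\big]\le\exp\Big(\theta+\frac{4n\theta^2\sigma^2}{|B|}\Big).$$
Since $\theta\kappa=2\mu$, this means that $|B|\le4n\theta^2\sigma^2/\mu=2^{10}L^2\mu\sigma^2n$. ∎

We return to Lemma 4.5. Let $\mathcal F_h$ be the event that some dyadic interval in $[T]$ is not clean for $h$. On this event, choose such an interval $I=(s,s+n]$ with the smallest right endpoint, and among those the shortest. Then $n\ge2$. Moreover, all dyadic intervals in $[s]$ and all proper dyadic subintervals of $I$ are clean for $h$. By (9) and (10),
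$$
\begin{aligned}
\mathbb P_h(\mathcal F_h)
&\le\sum_{I:\,|I|\ge2}\ \sum_{u,v}(1+\kappa)^L\,\mathbb P_0(v_s=u)\,\pi_h^I(u,v)\,\mathbb I\{h\in B(I,u,v)\}\\
&\le2\sum_{I:\,|I|\ge2}\mathbb P_0\big(h\in B(I,v_s,v_{s+n})\big).
\end{aligned}
$$

For each $u$, the states $v$ with $\pi^I(u,v)<e^{-\mu}$ have total probability at most $2^Me^{-\mu}\le1/(64T)$. Lemma 4.6 applies to all other states. There are fewer than $T$ dyadic intervals of length at least two, and their lengths sum to at most $LT$. Averaging over $h$ and using (6), we get
$$\frac1N\sum_h\mathbb P_h(\mathcal F_h)\le2\sum_{I:\,|I|\ge2}\Big(\frac{2^{10}L^2\mu\sigma^2|I|}N+\frac1{64T}\Big)\le\frac1{16}+\frac1{32}=\frac3{32}.$$

Finally, (9) shows that for every set $\mathcal S$ of states,
$$\mathbb P_h(v_t\in\mathcal S)-\mathbb P_0(v_t\in\mathcal S)\le\mathbb P_h(\mathcal F_h)+\tfrac17 .$$
The average total variation distance is thus at most $3/32+1/7<1/4$. This completes the proof of Lemma 4.5. ∎

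### 4.6 Technical lemmas

**Lemma 4.7.** *Consider a candidate of Algorithm 1 with final score $c^*$. Then*
$$\sum_t\Big(1-\frac{\ell_t}L\Big)r_t\ge\frac{c^*}L-2,$$
*where the sum is over the matching rounds at whose start the candidate is in its pool, and $\ell_t$ is its level at the start of round $t$.*

*Proof.* Let $J$ be its final level. The balance starts at $1$ and moves in unit steps. During the rounds spent at level $\ell<J$, it goes from $2^\ell$ to $2^{\ell+1}$. At level $J$ it goes from $2^J$ to a nonnegative number. The sum is therefore at least
$$\sum_{\ell<J}\Big(1-\frac\ell L\Big)2^\ell-\Big(1-\frac JL\Big)2^J=\frac{2^{J+1}-2}L-1,$$
where we used $\sum_{\ell<J}\ell2^\ell=(J-2)2^J+2$. The claim follows from $c^*\le2^{J+1}-1$. ∎

**Lemma 4.8.** *The class of hyperplanes in Section 4.5.1 has the following properties.*

1. *There are $N$ points and $N$ hyperplanes, where $q^d\le N\le2q^d$.*
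2. *Each hyperplane contains $pN$ points and each point lies on $pN$ hyperplanes, where $1/(q+1)\le p\le1/q$.*
3. *For a uniform point $x$ and every $c\in\mathbb R^N$, $\ \operatorname{Var}\big(\sum_hc_h\mathbb I\{x\subseteq h\}\big)\le\frac1q\sum_hc_h^2$.*
4. *The VC dimension and the Littlestone dimension both equal $d$.*

The proof is a standard count and is given in Appendix A.

## 5 Conclusions

For every fixed $d$, restricting the learner to polylogarithmic memory changes the worst-case minimax regret for Littlestone dimension $d$ from $\Theta(\sqrt T)$ to $\widetilde\Theta(T^{d/(d+1)})$. The exponent is the same for i.i.d. data and for oblivious adversaries. This answers the question of Peng and Rubinstein (2023) for polylogarithmic memory in the standard classification protocol.

Several questions remain. We do not determine the trade-off when the memory is a fixed power of $T$. PoolSOA is improper, so only our lower bound applies to learners that must commit to a hypothesis before seeing the instance. We also do not know whether the $(CL)^{3d+1}$ words can be reduced to a polynomial in $d$ and $\log T$.

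## Appendix A: Auxiliary proofs

We use three standard facts.

- **Hoeffding's inequality.** Consider a sum of at most $m$ independent variables, each ranging over an interval of length one. It falls below its mean by more than $\sqrt{m\ln(1/\delta)/2}$ with probability at most $\delta$.
- **Sums of indicators.** If $X$ is a sum of independent indicators, then $\mathbb E[e^X]\le e^{2\mathbb E[X]}$. Hence $X\le2\mathbb E[X]+\ln(1/\delta)$ with probability at least $1-\delta$.
- **Exponential weights.** Consider at most $N$ experts and $n$ rounds with losses in $[0,1]$. With learning rate $\sqrt{8\ln(N)/n}$, the expected regret of exponential weights is at most $\sqrt{n\ln(N)/2}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Algorithm 2 uses this rate with $N=15L^3$ and samples its expert independently in each round.

**Proof of Lemma 4.1.** Suppose that $\operatorname{Ldim}(\mathcal V_x)\ge j$. By the choice of $f_{\mathcal V}(x)$, the class $\mathcal V\setminus\mathcal V_x$ also has dimension at least $j$. Joining their shattered trees under the root $x$ gives a shattered tree of depth $j+1$, which is a contradiction. For the second claim, note that two distinct functions shatter a tree of depth one. ∎

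**Proof of Lemma 4.8.** An $i$-dimensional space over $\mathbb F_q$ contains $N_i=(q^i-1)/(q-1)$ points. There are $N=N_{d+1}$ points in total, and each hyperplane contains $N_d$ of them. By duality, there are $N$ hyperplanes and each point lies on $N_d$ of them. The first two claims follow from $N=1+q+\dots+q^d=qN_d+1$.

Two distinct hyperplanes share $N_{d-1}$ points. Therefore
$$\operatorname{Var}\Big(\sum_hc_h\mathbb I\{x\subseteq h\}\Big)=\frac{N_d-N_{d-1}}N\sum_hc_h^2-\frac{N_d^2-N_{d-1}N}{N^2}\Big(\sum_hc_h\Big)^2 .$$
Since $N_d^2-N_{d-1}N=q^{d-1}>0$ and $N_d/N\le1/q$, the third claim follows.

For the last claim, consider the learner that predicts $1$ exactly on the points in the span of the positive examples seen so far. On a sequence labeled by a hyperplane, each of its mistakes increases the dimension of this span. It therefore makes at most $d$ mistakes, so no tree of depth $d+1$ is shattered.

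Conversely, let $S\subseteq[d]$. Consider the linear form whose coefficients are $0$ on $S$ and $1$ on $[d+1]\setminus S$. Among the first $d$ standard basis vectors, its kernel contains exactly those indexed by $S$. The VC dimension is thus at least $d$. It is also at most the Littlestone dimension, so both equal $d$. ∎
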